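# Self-sustained structured activity requires an outlying singular value in large random tanh networks with independent low-rank structure

Claude

*Autonomous unpublished manuscript*

## Summary

When a low-rank structure $P$ is added to an independent Gaussian connectivity matrix of strength $g$, it produces an outlying singular value only if $\|P\|>g$. A weaker structure is hidden in the bulk of the spectrum, although on its own it may be strong enough to create attractors. Can it still sustain activity? We prove that it cannot, for tanh and other symmetric sigmoids, when the limit of large networks is taken before the limit of long times. If $\|P\|<\max(1,g)$ and there is no input, the activity averaged over the random connectivity decays exponentially. This holds for any rank $o(N)$, any connectivity vectors and any initial state independent of the random part, and it includes the chaotic regime. For stronger structures of fixed rank with distinct singular values, structured activity can persist without input only if it overlaps with an outlying singular vector. The threshold is exact for $g\le1$, and is within a factor $\sqrt{\pi/2}$ of optimal for $g>1$. A firing threshold or a targeted rhythmic input does allow hidden structure to store information.

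## Introduction

Mastrogiuseppe and Ostojic (2018) studied rate networks whose connectivity $J=g\chi+P$ combines a random matrix with a known low-rank structure. They showed how $P$ organizes the mean activity into bistable states, oscillations and structured chaos. They closed by conjecturing that low-dimensional dynamics are determined by the low-dimensional part of the connectivity, which could be extracted from its dominant singular vectors.

Their own model puts this conjecture to a test. The singular values of $g\chi$ fill the interval $[0,2g]$, and a structure of fixed rank produces an outlier only when its norm exceeds $g$ (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012). Yet any norm above one suffices for bistability in the absence of the random part. In the chaotic regime $g>1$ (Sompolinsky et al., 1988), there is therefore a window $1<\|P\|\le g$ of structures that are potentially active and leave no outlier. Could one of them, started in the right state, maintain a memory or a rhythm?

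To our knowledge this question has not been addressed. Mastrogiuseppe and Ostojic located the onset of structured activity for Gaussian connectivity vectors, using stationary solutions and local stability. Schuessler et al. (2020) related fixed points to outlying eigenvalues, again for Gaussian vectors. Other vectors support many more attractors (Beiran et al., 2021), and a local analysis cannot exclude these. Singular values have been related to activity for random modes of extensive rank (Clark et al., 2024) and for linearized dynamics (Wan and Rosenbaum, 2025). The truncation bound of Thibeault et al. (2024) involves the first discarded singular value, which here is about $2g$.

Limits on statistical estimation do not settle the question either. They constrain iterations that start without information on the structure (Celentano et al., 2020). From an informed start, message passing can retain a sparse signal below the spectral threshold (Lesieur et al., 2017).

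Here we show that, for symmetric sigmoids, hidden structure cannot sustain spontaneous mean activity. We assume neither stationarity nor any distribution for the connectivity vectors. The proof rests on a bounded quantity that increases along the mean-field dynamics for as long as hidden structure dominates the mean activity. We then show that the threshold is nearly attained, and give examples that mark the limits of the result.

## Results

We consider the network

$$\dot x=-x+(g\chi+P)\phi(x)+I(t),\qquad x(0)=x_0\in\mathbb R^N,\tag{1}$$

where $g>0$ and the $\chi_{ij}$ are independent $\mathcal N(0,1/N)$ variables. The matrix $P$, the initial state $x_0$ and the input $I$ are deterministic. We write $\langle a,b\rangle=\frac1N\sum_i a_ib_i$, and use $\|\cdot\|$ for the associated vector and operator norms. A unit-rank structure $P=mn^T/N$ thus has $\|P\|=\|m\|\|n\|$. We assume that $\|P\|$, $\|x_0\|$, $\|I(t)\|$ and $\|\dot I(t)\|$ are bounded by a constant $K$.

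Unless stated otherwise, $\phi$ is a *symmetric sigmoid*: it is odd and $C^1$, with $|\phi|\le1$ and $\phi'(0)=1$, and $\phi'$ is positive and nonincreasing on $[0,\infty)$. The standard example is $\tanh$.

In dynamical mean-field theory, unit $i$ is described by $X_i(t)=\mu_i(t)+h(t)$, where $h$ is a centered Gaussian process. Square brackets denote the average over $h$, which stands for the average over $\chi$. With $\bar\phi_i=[\phi(X_i)]$, the equations are

$$\dot\mu=-\mu+P\bar\phi+I,\qquad \dot h=-h+\xi,\qquad [\xi(t)\xi(t')]=\frac{g^2}{N}\sum_i[\phi(X_i(t))\phi(X_i(t'))],\tag{2}$$

with $\mu(0)=x_0$ and $h(0)=0$. We call $\mu$ the *structured activity*. Its counterpart in a finite network is the solution of $\dot x^{\rm s}=-x^{\rm s}+P\phi(x)+I$ with $x^{\rm s}(0)=x_0$.

If $P$ has rank $o(N)$, then $\|x^{\rm s}-\mu\|\to0$ in probability on every fixed time interval (Lemma 1 in *Methods*). None of the constants below depends on $N$, so the results on $\mu$ transfer to finite networks in this sense.

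### Hidden structure cannot sustain spontaneous activity

**Theorem 1.** *Let $\phi$ be a symmetric sigmoid, $I=0$ and $\|\phi(x_0)\|\ge1/K$. Suppose that $\|P\|\le\rho<\max(1,g)$. For every $\lambda<1-\rho/\max(1,g)$ there is a constant $C=C(\phi,g,\rho,K,\lambda)$ such that*

$$\|\mu(t)\|\le Ce^{-\lambda t}\qquad\text{for all }t\ge0.$$

Every $x_0\neq0$ satisfies the hypothesis for some $K$, including states perfectly aligned with the structure. Since $\|\bar\phi\|\le\|\mu\|$, every linear readout chosen independently of $\chi$ decays as well.

The mechanism is easiest to see at a fixed point. Suppose that $\mu\ne0$ and $\|P\|\le g$. Define the variance $\Delta=[h^2]$, the population gain $\gamma=\frac1N\sum_i[\phi'(X_i)]$ and the signal-to-noise ratio $a=\|\mu\|^2/\Delta$.

Any rates that drive the structure also drive the random connectivity, which returns them as noise. Quantitatively, $\Delta\ge g^2\|\bar\phi\|^2+g^2\gamma^2\Delta$, and hence $g^2\gamma^2\le1-a$. The units that carry the structure may have a higher gain than the population, but by a factor of at most $e^{a/2}$ (Lemma 3). The fixed point would therefore require

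$$1\le g^2\gamma^2e^{a}\le(1-a)e^a,\tag{3}$$

which is impossible for $a>0$.

For time-dependent activity the bound on $\gamma$ fails, because the noise lags behind the signal and can cancel against its own past. Lemma 4 supplies the substitute: a bounded alignment whose rate of increase is controlled by the gap in Eq. 3.

### Persistent activity involves the outlying singular vectors

A general structure has both visible and hidden components. Let $\Pi$ be the orthogonal projection on the left singular vectors of $P$ whose singular values exceed $g$. An overline denotes the time average on $[0,T]$.

**Theorem 2.** *Let $\phi$ be a symmetric sigmoid. There is a constant $C=C(\phi,g,K)$ such that, for all $T\ge1$,*

$$\overline{\|\mu\|^6}\le\frac{C}{\log(2+1/\varepsilon)},\qquad \varepsilon=\frac1T+\overline{\|I\|}+\overline{\|\Pi\mu\|}.\tag{4}$$

After any transient stimulus, structured activity therefore survives on time average if and only if its visible component does. If $\|P\|\le g$, equality included, then $\Pi=0$ and it does not survive.

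This criterion can be expressed through $J$ alone. Let $P=\sum_{k\le r}\rho_km^{(k)}n^{(k)T}/N$ be a singular value decomposition, with $r$ and $\rho_1>\dots>\rho_r>0$ independent of $N$. Let $\hat n^{(k)}$ be the $k$-th right singular vector of $J$, normalized to $\|\hat n^{(k)}\|=1$. Benaych-Georges and Nadakuditi (2012, Theorems 2.8 and 2.9 and Section 3.1) proved the following.

- If $\rho_k\le g$, the $k$-th singular value of $J$ tends to $2g$.
- If $\rho_k>g$, it tends to $\rho_k+g^2/\rho_k$, and $\langle\hat n^{(k)},n^{(l)}\rangle^2\to\delta_{kl}(1-g^2/\rho_k^2)$.

**Corollary.** *In this setting, fix $T\ge1$. For $\rho_k>g$ and a suitable sign of $\hat n^{(k)}$,*

$$\hat\kappa_k(t):=\langle\hat n^{(k)},\phi(x(t))\rangle=\sqrt{1-g^2/\rho_k^2}\;\langle n^{(k)},\phi(x(t))\rangle+o(1)\tag{5}$$

*in probability, uniformly on $[0,T]$. With probability tending to one, Eq. 4 holds with $\mu$ replaced by $x^{\rm s}$ on the left and $\|\Pi\mu\|$ replaced by $\sum_{\rho_k>g}|\hat\kappa_k|$. The constant now also depends on the $\rho_k$.*

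### A unit-rank structure nearly attains the threshold

Let $Z$ be a standard normal variable, and let $\sigma_*$ be the largest solution of $\sigma^2=g^2\,\mathbb E\phi(\sigma Z)^2$. Set $\rho_*(g)=1/\mathbb E\phi'(\sigma_*Z)$.

**Theorem 3.** *Let $\phi$ be a symmetric sigmoid, $I=0$, $P_{ij}=\rho/N$ and $x_0=\kappa_0\mathbf 1$ with $\kappa_0\neq0$. If $\rho>\rho_*(g)$, then $\inf_t\|\mu(t)\|>0$. Moreover:*

- *$\rho_*(g)=1$ for $g\le1$;*
- *$\rho_*(g)\le\sqrt{\pi/2}\,g$ for $g>1$;*
- *$\rho_*(g)/g\to1$ as $g\downarrow1$.*

The smallest norm needed for self-sustained activity thus lies between $\max(1,g)$ and $1.26\max(1,g)$. Higher rank, oscillations and sparse or otherwise non-Gaussian vectors can gain at most this factor over uniform excitation. The bound $g$ in Theorem 1 cannot be replaced by $cg$ for any constant $c>1$.

### Limits of the correspondence

We say that a network *stores a bit* if two initial states give structured activities satisfying $\|\mu^+(t)-\mu^-(t)\|\ge c$ for all $t$, with $c>0$ independent of $N$. Take $N$ large and even.

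**Theorem 4.** *A unit-rank structure stores a bit in each of the following cases.*

*(a) $\phi=\tanh$, $I=0$, any $g$, and a suitable $P$ with $P^2=0$.*

*(b) $\phi(x)=1+\tanh(1.5(x-1))$, $I=0$, $g=1.2$, and a suitable $P$ with $\|P\|=1$.*

*(c) $\phi=\tanh$, any $g$, any prescribed norm $\|P\|=\rho>1$, and a suitable $P$ and periodic input.*

In case (a), $J$ has no outlying eigenvalue, because the outliers created by a perturbation of bounded rank and norm converge to its own eigenvalues (Tao, 2013). Eigenvalues therefore cannot replace singular values in our results.

Case (b) uses the positive transfer function of Fig. S7 of Mastrogiuseppe and Ostojic. Here $\|P\|<g$, so a memory is stored without any outlier.

In case (c), take $1<\rho<g$. The structure is then silent in the absence of input, and a rhythm turns it into a memory.

## Discussion

For symmetric sigmoids, the random connectivity that conceals a weak structure also silences it. This establishes a precise form of the conjecture of Mastrogiuseppe and Ostojic within their model: self-sustained mean activity requires an outlying singular value and overlaps with an outlying singular vector. The conclusion recalls Nishimori's (1981) bound on ferromagnetic order in spin glasses, although here there is no equilibrium measure or gauge argument.

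The choice of transfer function matters. The positive and symmetric transfer functions produce similar regimes in the original study, but only the positive one lets attractors hide from the spectrum. It does so through sparse coding (Tsodyks and Feigel'man, 1988): a nearly silent background generates little noise. A fast rhythm has a similar effect, in keeping with the suppression of chaos by periodic inputs (Rajan et al., 2010).

Several questions remain. For $g>1$ we have located the optimal threshold only between $g$ and $\rho_*(g)$. We do not know whether the logarithm in Eq. 4 is needed. Theorem 2 shows that the outliers are necessary, but does not show that a network truncated to them reproduces the dynamics. Finally, we have not treated times that grow with $N$, or structures and initial states chosen with knowledge of $\chi$.

## Methods

### The mean-field equations and their validity

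Let $\Omega$ carry a sequence of independent standard normal variables, and let $\mathcal G$ be their closed linear span. Let $\mathcal H=L^2(\{1,\dots,N\}\times\Omega)$, with the uniform measure on units. Then $\mathbb R^N$ and $\mathcal G$ are orthogonal subspaces of $\mathcal H$, and $[\cdot]$ is the projection on $\mathbb R^N$.

Fix any linear isometry $W:\mathcal H\to\mathcal G$. The equation

$$\dot X=-X+P[\phi(X)]+gW\phi(X)+I,\qquad X(0)=x_0,\tag{6}$$

is globally Lipschitz in $\mathcal H$. Its solution splits as $X=\mu+h$ with $\mu\in\mathbb R^N$ and $h\in\mathcal G$. Since $W$ is an isometry, this solves Eq. 2, and it is the solution to which all our statements refer.

The next lemma combines Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) with time discretization (Celentano et al., 2021). We give the proof because we need uniformity in $P$.

**Lemma 1.** *Let $\phi$ be bounded and Lipschitz, and let $P$ have rank $o(N)$. For fixed $T$ and deterministic $w$ with $\|w\|\le1$, both $\|x^{\rm s}-\mu\|$ and $\langle w,\phi(x)-\bar\phi\rangle$ tend to zero in probability, uniformly on $[0,T]$.*

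*Proof.* Fix a step $\tau$. Starting from $X_0=x_0$, we build $X_k\in\mathcal H$ and an orthonormal list $e_1,e_2,\dots$ as follows. If the component of $\phi(X_k)$ orthogonal to the current list has norm at least $\tau$, normalize it and append it. Let $\sum_lc_{kl}e_l$ be the projection of $\phi(X_k)$ on the resulting list, and set

$$X_{k+1}=X_k+\tau\Big(-X_k+P[\phi(X_k)]+g\sum_lc_{kl}We_l+I(k\tau)\Big).$$

This is Euler's scheme for Eq. 6 with a defect of at most $g\tau^2$ per step. Hence $\|X_k-X(k\tau)\|\le C\tau$ for $k\tau\le T$.

The variables $We_l$ are independent standard normals. Each $e_l$ is a function of the unit index and of $We_1,\dots,We_{l-1}$, and is bounded by a constant depending only on $\phi$, $\tau$ and $T$.

Take independent standard Gaussian vectors $G_l\in\mathbb R^N$, and substitute $(G_l)_i$ for $We_l$ at unit $i$. This turns $X_k$ and $e_l$ into random vectors $\tilde x_k$ and $E_l$ with independent coordinates. By Chebyshev's inequality, in probability,

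$$\langle E_l,E_j\rangle\to\delta_{lj},\qquad\Big\|\phi(\tilde x_k)-\sum_lc_{kl}E_l\Big\|\le\tau+o(1).$$

The vector $d_k=\phi(\tilde x_k)-[\phi(X_k)]$ has bounded, centered, independent coordinates. Therefore $\mathbb E\|Pd_k\|^2\le C\operatorname{tr}(P^TP)/N\to0$ and $\mathbb E\langle w,d_k\rangle^2\le C/N$.

Orthonormalize the $E_l$ in order to obtain $\hat E_l$, completing the list arbitrarily if it is degenerate. Then $\|\hat E_l-E_l\|\to0$, and $\hat E_l$ depends only on $G_1,\dots,G_{l-1}$. Define $\chi$ by $\chi\hat E_l=G_l$, and let it act as an independent Gaussian matrix on the orthogonal complement. By successive conditioning, $\chi$ has independent $\mathcal N(0,1/N)$ entries.

With probability tending to one, $\|\chi\|\le3$. The $\tilde x_k$ then satisfy Euler's scheme for Eq. 1 with a defect $C\tau^2+o(1)$ per step, and the Lipschitz constant is independent of $N$. Hence $\|x(k\tau)-\tilde x_k\|\le C\tau+o(1)$. It follows that $\|P(\phi(x)-\bar\phi)\|$ and $|\langle w,\phi(x)-\bar\phi\rangle|$ are at most $C\tau+o(1)$ on $[0,T]$. Integrate the first bound and let $\tau\to0$. ∎

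From now on $\phi$ is a symmetric sigmoid, except in Theorem 4(b). Eq. 6 gives $\|h\|\le g$ and $\|\mu\|\le2K$. Put $\Delta=\|h\|^2$ and $b=g\gamma$. By Markov's inequality,

$$0<b_0:=\tfrac34\,g\,\phi'(4K+2g)\le b(t)\le g.$$

### Propagation of activity through the random connectivity

Powers of a large random matrix generate a chain of orthogonal directions. This fact was used by Schuessler et al. (2020) and, for linear networks, by Chizat et al. (2024). The components of the noise along this chain obey exact linear equations.

**Lemma 2.** *Define $h_k\in\mathbb R^N$, for $k\ge0$, by $\langle a,h_k\rangle=\langle W^{k+1}a,h\rangle$ for all $a\in\mathbb R^N$. Then $h_k(0)=0$ and*

$$\dot h_0=-h_0+g\bar\phi,\qquad\dot h_k=-h_k+b\,h_{k-1}\quad(k\ge1),\qquad\sum_k\|h_k\|^2\le\Delta.$$

*Proof.* Since $W$ is an isometry, $\langle a,\dot h_k+h_k\rangle=g\langle W^ka,\phi(X)\rangle$. For $k=0$ this equals $g\langle a,\bar\phi\rangle$. For $k\ge1$, the variable $W^ka$ is jointly Gaussian with $h$, and integration by parts gives $g\gamma\langle W^ka,h\rangle=b\langle a,h_{k-1}\rangle$.

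The range of $W$ is orthogonal to $\mathbb R^N$, so the spaces $W^k\mathbb R^N$ are mutually orthogonal. The last claim is Bessel's inequality. ∎

### Single-unit and population gains

**Lemma 3.** *We have $\|\bar\phi\|\le\|\mu\|$. If $\Delta>0$, then $\|\bar\phi\|\le\gamma\,e^{\|\mu\|^2/2\Delta}\|\mu\|$.*

*Proof.* Let $\gamma_0=[\phi'(h)]\le1$. The function $y\mapsto[\phi'(y+h)]$ is a convolution of two even unimodal functions, so it is largest at $y=0$. As $[\phi(h)]=0$, this gives $|\bar\phi_i|\le\gamma_0|\mu_i|$.

Shifting the Gaussian density and using the evenness of $\phi'$,

$$[\phi'(\mu_i+h)]=e^{-\mu_i^2/2\Delta}\,[\phi'(h)\cosh(\mu_ih/\Delta)]\ge\gamma_0e^{-\mu_i^2/2\Delta}.$$

Averaging over $i$ and applying Jensen's inequality gives $\gamma\ge\gamma_0e^{-\|\mu\|^2/2\Delta}$. ∎

### An increasing alignment

Let $Q=(1-\Pi)P$ be the hidden part of the structure, and let $\theta\le1$ satisfy $\|Q\|\le\theta g$. Set

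$$V=(Qh_k/g)_{k\ge0}\in\ell^2(\mathbb R^N),\qquad u=V_0,\qquad F=Q\bar\phi,\qquad R=\|V\|^2.$$

Let $S(V_0,V_1,\dots)=(0,V_0,V_1,\dots)$ be the shift. By Lemma 2,

$$\dot V=-V+bSV+(F,0,0,\dots),\qquad R\le\Delta\le g^2.\tag{7}$$

In particular $\dot u=-u+F$, so $u$ is the part of $\mu$ generated by the hidden structure. The remainder is

$$\nu:=\mu-u=\Pi\mu+(1-\Pi)\Big(e^{-t}x_0+\int_0^te^{t'-t}I(t')\,dt'\Big).\tag{8}$$

Whenever $R>0$, define

$$\beta=\frac{\langle V,(S+S^*)V\rangle}{R}\in[-2,2],\qquad q=\frac{\|u\|^2}{R}\in[0,1],\qquad p=\frac{\|\mu\|^2}{R}.$$

The quantity $\beta$ measures the alignment between successive links of the chain. Such Rayleigh quotients are classically monotone along symmetric linear flows (Helmke and Moore, 1994). The shift is not symmetric and the flow is forced, but the boundary term of the shift offsets the forcing.

**Lemma 4.** *Whenever $R>0$,*

$$\dot\beta\ \ge\ bq-(1-q)\frac{\|F\|^2}{bR}\ \ge\ b\big(q-\theta^2(1-q)\,p\,e^p\big).\tag{9}$$

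*Proof.* Let $Y=(S+S^*-\beta)V$, which is orthogonal to $V$. Then

$$R\dot\beta=2\langle Y,\dot V\rangle=2b\langle Y,SV\rangle+2\langle Y_0,F\rangle.$$

Splitting $2S$ into $S+S^*$ and $S-S^*$ gives

$$2\langle Y,SV\rangle=\|Y\|^2+\|SV\|^2-\|S^*V\|^2=\|Y\|^2+\|u\|^2.$$

We claim that

$$\|Y_0\|^2\le(1-q)\|Y\|^2.\tag{10}$$

We may assume that $u$ and $Y_0$ are nonzero. Write $Y_0=\alpha u+y$ with $y\perp u$, and define the antisymmetric map

$$A=\frac{y\langle u,\cdot\rangle-u\langle y,\cdot\rangle}{\|u\|^2}.$$

The map $M=\alpha+A$ satisfies $Mu=Y_0$ and $\|M\|^2=\alpha^2+\|A\|^2=\|Y_0\|^2/\|u\|^2$. Let it act on every component of $V$. Since $A$ commutes with the symmetric operator $S+S^*-\beta$, we have $\langle Y,AV\rangle=0$, and so $\langle Y,MV\rangle=0$. Separating the term $k=0$,

$$\|Y_0\|^2=-\sum_{k\ge1}\langle Y_k,MV_k\rangle\le\frac{\|Y_0\|}{\|u\|}\sqrt{\|Y\|^2-\|Y_0\|^2}\,\sqrt{R-\|u\|^2}.$$

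Squaring and rearranging gives Eq. 10. Consequently,

$$R\dot\beta\ge b\|u\|^2+b\|Y\|^2-2\sqrt{1-q}\,\|Y\|\|F\|\ge b\|u\|^2-(1-q)\|F\|^2/b.$$

This is the first inequality in Eq. 9. The second follows from Lemma 3 and $R\le\Delta$, which give

$$\|F\|\le\theta b\,e^{p/2}\|\mu\|.\tag{11}$$

∎

When $\nu=0$ we have $p=q$, and the last expression in Eq. 9 becomes $bq\,(1-\theta^2(1-q)e^q)$. This is the dynamical form of Eq. 3.

### Exponential decay: proof of Theorem 1

If $g\le1$, Lemma 3 directly gives $\|\mu(t)\|\le\|x_0\|e^{-(1-\rho)t}$. Suppose that $g>1$ and take $\theta=\rho/g<1$. Then $Q=P$ and $\nu=e^{-t}x_0$. Define the accumulated gain $s(t)=\int_0^tb$.

**The structure is amplified at most at the population gain.** Choose $\delta\in(0,1]$ such that $c:=1-\theta^2(1+\delta)^2e^{3\delta}>0$. Given $t$, let $t_0$ be the last time in $[0,t]$ at which $\|\nu\|\ge\delta\|u\|$. It exists because $u(0)=0$, and

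$$\|\mu(t_0)\|\le(1+1/\delta)Ke^{-t_0}.$$

On $(t_0,t]$ we have $R>0$ and $p\le(1+\delta)^2q\le q+3\delta$. Since $(1-q)e^q\le1$, Eq. 9 gives $\dot\beta\ge cbq$. As $|\beta|\le2$, it follows that $\int_{t_0}^tbq\le4/c$.

On the same interval $e^{p/2}\le e^{2q}\le1+7q$. From $\dot\mu=-\mu+F$ and Eq. 11,

$$\tfrac{d}{dt}\|\mu\|\le(-1+\theta b+7bq)\|\mu\|.$$

Integrating from $t_0$ to $t$ yields

$$\|\mu(t)\|\le Ce^{-t+\theta s(t)}.\tag{12}$$

**The random connectivity limits the accumulated gain.** Use $s$ as the time variable, which is possible because $b\ge b_0$. Let $a=\phi(x_0)/\|\phi(x_0)\|$, and set

$$v(s)=e^t\langle a,\bar\phi\rangle/\gamma,\qquad y_k(s)=e^t\langle a,h_k\rangle.$$

Lemma 2 becomes $y_0'=v$ and $y_k'=y_{k-1}$, with zero initial values and $\sum_ky_k^2\le g^2e^{2t}$. By Eq. 12, $|v(s)|\le Ce^{\theta s}$. The Laplace transform $\hat v$ is therefore analytic on $\operatorname{Re}z>\theta$, with $|\hat v(z)|\le C/(\operatorname{Re}z-\theta)$.

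Fix $\theta'\in(\theta,1)$, and let $\Gamma$ be the arc $\{|z|=1,\ \operatorname{Re}z\ge\theta'\}$. Uniformly on $\Gamma$,

$$\sum_kz^ky_k(s)=\int_0^se^{z(s-s')}v(s')\,ds'=e^{zs}\hat v(z)+O(e^{\theta s}).$$

Parseval's identity then gives

$$e^{\theta's}\,\|\hat v\|_{L^2(\Gamma)}\le C(e^t+e^{\theta s}).\tag{13}$$

It remains to bound $\|\hat v\|_{L^2(\Gamma)}$ from below. Since $\|\dot X\|\le C$ and $\gamma\le1$, we have $v\ge1/(2K)$ on an initial interval of fixed length. Hence $\hat v(z_0)\ge c_1>0$ at a sufficiently large real $z_0$, where $z_0$ and $c_1$ depend only on the constants of the theorem.

By Montel's theorem, the analytic functions obeying this lower bound and the preceding upper bound form a compact family. None of them vanishes identically on $\Gamma$. Their norms in $L^2(\Gamma)$ thus have a positive minimum.

Eq. 13 now implies $\theta's(t)\le t+C$. Substituting in Eq. 12 gives $\|\mu(t)\|\le Ce^{-(1-\theta/\theta')t}$. Choosing $\theta'$ close to one completes the proof. ∎

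### Time averages: proof of Theorem 2

Since $\mu$ is bounded, we may assume that $\varepsilon\le1/4$. By Eq. 8, $\|\nu\|\le3K$ and $\overline{\|\nu\|}\le C\varepsilon$. Take $\theta=1$, and put $\delta=\|\nu\|/\sqrt R$ whenever $R>0$.

If $\delta\le1$, then $p\le4$ and $|p-q|\le3\delta$. Using $(1-q)e^q\le1-q^2/2$, Eq. 9 gives $\dot\beta\ge b(q^3/2-C\delta)$. If $\delta>1$, we use the first inequality in Eq. 9 together with $\|F\|\le g\|\mu\|\le g\sqrt R(1+\delta)$. In both cases,

$$\dot\beta\ge\tfrac12b_0q^3-C(\delta+\delta^2).$$

Eq. 7 also gives $|\dot R|\le CR(1+\delta)$.

To discard the times at which $R$ is small, let $\eta=\sqrt\varepsilon$ and introduce the cutoff

$$\zeta=\frac{\max\{0,\log(R/\eta g^2)\}}{\log(1/\eta)}\in[0,1].$$

The product $\zeta\beta$, set to zero where $\zeta=0$, is Lipschitz in time and bounded by 2 in absolute value. Where $\zeta>0$ we have $\delta+\delta^2\le C\|\nu\|/\eta$. Thus, almost everywhere,

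$$\frac{d}{dt}(\zeta\beta)\ge\tfrac12b_0\zeta q^3-\frac{C\|\nu\|}{\eta}-\frac{C}{\log(1/\eta)}.$$

Averaging over $[0,T]$ gives

$$\overline{\zeta q^3}\le C\Big(\frac1T+\sqrt\varepsilon+\frac1{\log(1/\varepsilon)}\Big)\le\frac{C}{\log(1/\varepsilon)}.$$

If $R\ge\sqrt\eta\,g^2$, then $\zeta\ge1/2$ and $\|u\|^2\le g^2q$. Otherwise $\|u\|^2\le\sqrt\eta\,g^2$. At all times, therefore, $\|u\|^6\le g^6(2\zeta q^3+\eta^{3/2})$. Since $\|\mu\|^6\le32\|u\|^6+C\|\nu\|$, Eq. 4 follows. ∎

### Measured singular vectors: proof of the Corollary

Let $x_j$ be the Euler iterates of Eq. 1 with step $\tau$. Orthonormalize $n^{(1)},\dots,n^{(r)},\phi(x_0),\phi(x_1),\dots$ in order, skipping dependent vectors, to obtain $a_1,a_2,\dots$. Each $a_l$ is determined by $Ja_1,\dots,Ja_{l-1}$.

Fix $l>r$ and condition on these vectors. The matrix $P$ vanishes on the orthogonal complement of $a_1,\dots,a_{l-1}$, so $J$ acts there as an independent Gaussian matrix. Its conditional law is invariant under right multiplication by rotations of that complement. Hence

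$$\mathbb E\langle\hat n^{(k)},a_l\rangle^2\le\frac1{N-l+1}.$$

The number of vectors $a_l$ is bounded independently of $N$, so

$$\langle\hat n^{(k)},\phi(x_j)\rangle=\sum_{l\le r}\langle\hat n^{(k)},n^{(l)}\rangle\langle n^{(l)},\phi(x_j)\rangle+o(1).$$

The Euler error is at most $C\tau$ when $\|\chi\|\le3$. Letting $\tau\to0$ and using the limits of Benaych-Georges and Nadakuditi gives Eq. 5.

Finally, Eq. 2 implies

$$\overline{\|\Pi\mu\|}\le\frac KT+\overline{\|I\|}+\sum_{\rho_k>g}\rho_k\,\overline{|\langle n^{(k)},\bar\phi\rangle|}.$$

Combine this with Lemma 1, Eq. 5 and Theorem 2. The $o(1)$ errors are absorbed because $\varepsilon\ge1/T$, and multiplying $\varepsilon$ by a constant changes only the constant in Eq. 4. ∎

### Uniform excitation: proof of Theorem 3

**Persistence.** By symmetry take $\kappa_0>0$. Then $\mu=\kappa\mathbf 1$. With $\sigma=\|h\|\le g$,

$$\dot\kappa=-\kappa+\rho\,\mathbb E\phi(\kappa+\sigma Z),\qquad\dot\sigma\le-\sigma+g\sqrt{\mathbb E\phi(\sigma Z)^2}+g\kappa.$$

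In particular $\dot\kappa\ge-\kappa$, and $\kappa$ stays positive.

Choose $\sigma_1>\sigma_*$ with $\rho\,\mathbb E\phi'(\sigma_1Z)>1$. By continuity there are $\kappa_1,c>0$ with the following properties whenever $\kappa\le\kappa_1$:

- $\dot\kappa\ge0$ if $\sigma\le\sigma_1$;
- $\dot\sigma\le-c$ if $\sigma_1\le\sigma\le g$.

During any interval on which $\kappa\le\kappa_1$, the value of $\kappa$ can therefore decrease for a time of at most $g/c$. Hence $\kappa(t)\ge\min(\kappa_0,\kappa_1)e^{-g/c}$ for all $t$.

**Size of $\rho_*$.** The ratio $\mathbb E\phi(\sigma Z)^2/\sigma^2$ is nonincreasing, is smaller than one for $\sigma>0$, and tends to one at zero. Thus $\sigma_*=0$ for $g\le1$, $\sigma_*>0$ for $g>1$, and $\sigma_*\to0$ as $g\downarrow1$. This proves the first and third claims.

For the second, let $\psi(z)=\phi(\sigma_*z)$. Then $\mathbb E\psi'(Z)=\sigma_*/\rho_*$ and $\mathbb E\psi(Z)^2=\sigma_*^2/g^2$, so we need $\frac\pi2(\mathbb E\psi')^2\ge\mathbb E\psi^2$.

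Put $D(z)=z^{-1}\int_0^ze^{-y^2/2}dy$. Both $\psi'$ and $e^{-y^2/2}$ decrease on $[0,\infty)$, so Chebyshev's integral inequality gives

$$\frac\pi2(\mathbb E\psi')^2=\int_0^\infty2\psi'(z)e^{-z^2/2}\int_0^z\psi'(y)e^{-y^2/2}\,dy\,dz\ge\int_0^\infty2\psi\psi'e^{-z^2/2}D(z)\,dz.$$

On the other hand,

$$\mathbb E\psi^2=\int_0^\infty2\psi\psi'\,\mathbb P(|Z|>z)\,dz,\qquad\mathbb P(|Z|>z)=e^{-z^2/2}\,\mathbb Ee^{-z|Z|}.$$

It suffices to show that $D(z)\ge\mathbb Ee^{-z|Z|}$. For $z\ge1$, we have $D(z)\ge5/(6z)$ and $\mathbb Ee^{-z|Z|}\le\sqrt{2/\pi}/z<4/(5z)$. For $z\le1$, convexity gives $\mathbb Ee^{-z|Z|}\le1-z/5\le1-z^2/6\le D(z)$. ∎

### The three examples: proof of Theorem 4

**(a)** Let $(m_i,n_i)$ equal $(1,2L)$ on one half of the units and $(2,-L)$ on the other. Then $P=mn^T/N$ satisfies $P^2=0$. For $\mu=\kappa m$,

$$\dot\kappa=-\kappa+\tfrac L2\big(2[\phi(\kappa+h)]-[\phi(2\kappa+h)]\big).$$

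Choose $\kappa_1$ so that $[\phi(\kappa_1+h)]\ge3/4$ whenever $\|h\|\le g$, and take $L>4\kappa_1$. The regions $\kappa\ge\kappa_1$ and $\kappa\le-\kappa_1$ are then invariant.

In the remaining cases, let $\mathcal A$ be an assembly of $\lfloor fN\rfloor$ units. Set $P_{ij}=\rho/|\mathcal A|$ for $i,j\in\mathcal A$ and $P_{ij}=0$ otherwise, so that $\|P\|=\rho$. Start with $x_0$ constant on $\mathcal A$ and zero elsewhere, and give $\mathcal A$ no input. The common value $\kappa$ of $\mu$ on $\mathcal A$ obeys

$$\dot\kappa=-\kappa+\rho[\phi(\kappa+h)],\qquad\|h(t)\|=g\Big\|\int_0^te^{t'-t}\phi(X(t'))\,dt'\Big\|.\tag{14}$$

**(b)** Take $\rho=1$ and $f=1/2000$. Outside $\mathcal A$, $\mu=0$. We have $0<\phi(x)\le\min(2,2e^{3(x-1)})$. As long as $\|h\|\le1/6$,

$$g^2\|\phi(X)\|^2\le1.44\,(4e^{-11/2}+4f)<1/36.$$

By Eq. 14, $\|h\|\le1/6$ then holds for all time.

At $\kappa=1/3$, we have $[\phi(\kappa+h)]\le2e^{-15/8}<1/3$. At $\kappa=1.4$, the bound $|\phi''|\le2$ gives $[\phi(\kappa+h)]\ge1+\tanh(0.6)-1/36>1.4$. The regions $\kappa\le1/3$ and $\kappa\ge1.4$ are both invariant.

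**(c)** Give every unit outside $\mathcal A$ the input $L(\sin\omega t+\omega\cos\omega t)$, with $\omega\ge2\pi$. For these units $\mu_i=L\sin\omega t$. Define

$$d_L(y)=\sup_{0\le\sigma\le g}\big(\mathbb E|\phi(Ly+\sigma Z)-\operatorname{sign}y|^2\big)^{1/2}.$$

This function is bounded by 2 and tends to zero as $L\to\infty$ for every $y\ne0$. Integration by parts shows that the filtered square wave $\int_0^te^{t'-t}\operatorname{sign}(\sin\omega t')\,dt'$ has modulus at most $2\pi/\omega$. Eq. 14 therefore gives

$$\sup_t\|h(t)\|\le g\Big(\sqrt f+\frac{2\pi}\omega+C\int_0^{2\pi}d_L(\sin y)\,dy\Big).$$

Since $\rho>1$, there is $\kappa_1>0$ with $\rho\phi(\kappa_1)>\kappa_1$. Choose $f$ small and $L,\omega$ large enough that $\rho\sup_t\|h\|<\rho\phi(\kappa_1)-\kappa_1$. The regions $\kappa\ge\kappa_1$ and $\kappa\le-\kappa_1$ are then invariant. ∎
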